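# Derivatives of Probability Functions on Unions of Polyhedra: A Short Proof through the Reciprocal Radius

Claude

*Autonomous unpublished manuscript*

**Abstract** Van Ackooij, Javal and Pérez-Aros showed that the probability for an elliptically distributed random vector to lie in a decision dependent finite union of polyhedra is locally Lipschitzian, and estimated its Clarke sub-differential by an integral over the sphere. They assume continuously differentiable data, a continuous generator, a growth condition on the radial density, and a mean satisfying none of the defining inequalities with equality. We give a short proof under the same assumptions. Along each ray we use the reciprocal of the radius as the variable. Every linear inequality then has a finite, smooth threshold, and the growth condition says that the new variable has a continuous density. The Lipschitz estimate follows from a union bound. We also recover the explicit estimate for one polyhedron, and continuous differentiability under the original qualification condition.

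**Keywords** Probability functions · Sub-differentiability · Spherical radial decomposition

**Mathematics Subject Classification (2020)** 90C15 · 49J52

## 1 Introduction

When a decision $x$ must be fixed before a random vector $\xi$ is observed, a common requirement is that a system $g(x,\xi)\le 0$ hold with a prescribed probability [1]. Treating such a constraint by nonlinear programming calls for first order information on that probability. If $g(x,\cdot)$ is a difference of convex polyhedral functions, as in the energy management models of [2], the favourable outcomes form a finite union of polyhedra. This leads to the function

$$
\varphi(x)=\mathbb P\Big[\xi\in\bigcup_{j=1}^{\ell}M_j(x)\Big],\qquad M_j(x)=\{z\in\mathbb R^m: a_i(x)^{\mathsf T}z\le b_i(x),\ i\in I_j\}. \tag{1}
$$

Here the rows of all $\ell$ systems are numbered consecutively, so that $I_1,\dots,I_\ell$ partition $\{1,\dots,p\}$. The maps $a_i:\mathbb R^n\to\mathbb R^m$ and $b_i:\mathbb R^n\to\mathbb R$ are continuously differentiable.

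Early formulæ for derivatives of probability functions involve surface and volume integrals, see [3]. For Gaussian and elliptical laws, a later line of work integrates first along rays issuing from the mean and then over their directions [4–7]. It covers a single polyhedron whose inequalities hold strictly at the mean [6, 7]. Van Ackooij, Javal and Pérez-Aros [2] allowed each inequality to be either strictly satisfied or violated at the mean. Under a growth condition on the radial density, they proved local Lipschitz continuity and a sub-differential estimate, first for one polyhedron (their Theorem 3.1) and then for unions (their Theorem 4.1).

The difficulty in [2] is that the radius at which a ray meets a hyperplane blows up as the two become parallel. The proof there divides the space of decisions and directions into seven pieces and studies limits of sub-differentials between them, partly through results of [6]. It then establishes outer semi-continuity of a candidate sub-differential and joins the pieces by a gluing lemma. This takes nine lemmas and two propositions, after which unions are reached by inclusion–exclusion.

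Related work treats heterogeneous families of constraints [8], convex-valued mappings [9] and PDE constraints [10]. The last two papers assume that the origin of the rays is feasible, and they too distinguish directions of finite and infinite radius. Wang and Stadler [11, Section 3.3] use entry and exit radii of a single polyhedron to differentiate a sampled estimator. We are not aware of an earlier simplification of the proof in [2].

We remove the blow-up by a change of variable. In terms of $t=1/r$, a ray meets a hyperplane at a value that is *linear* in its direction. A parallel ray gives $t=0$, and a ray pointing away gives $t<0$. Under the growth condition, the distribution function of the reciprocal radius is continuously differentiable across $t=0$, so these cases need no separate limit analysis. The complete proof for unions consists of Lemmas 2.1 and 2.2, the equivalence (8) and the estimate (13). It uses no result of [2] and does not depend on the theorem for one polyhedron.

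Several ingredients are not new. The reciprocal of the radial function of a convex body is its Minkowski gauge, a classical device [12, Section 1.7], and estimating a symmetric difference by a union bound is standard. From [2] we keep the splitting of the rows by their sign at the mean, the positive-part representation for one polyhedron, and the null set argument in Theorem 4.2. As in [2, 6], we pass from rays to $\varphi$ by Clarke's theorem on integral functionals. Our contribution is to use signed reciprocal radii, together with the law of the reciprocal radius, in place of the analysis described above.

Section 2 collects the assumptions and tools. Section 3 treats one polyhedron and Section 4 treats unions. Our Theorems 3.1, 4.1 and 4.2 contain the theorems with the same numbers in [2]. We write $\partial^{\mathrm C}$ for the Clarke sub-differential, $\partial^{\mathrm C}_x$ for the partial one in $x$, and $\operatorname{Co}$ for the convex hull. The integral of a set-valued map is the set of integrals of its integrable selections.

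## 2 Background Material

### 2.1 Elliptical distributions and the spherical radial decomposition

Throughout, $\xi$ has the density

$$
z\mapsto(\det\Sigma)^{-1/2}\,\theta\big((z-\mathfrak m)^{\mathsf T}\Sigma^{-1}(z-\mathfrak m)\big),
$$

where $\Sigma=LL^{\mathsf T}$ is positive definite with Cholesky factor $L$, and the generator $\theta:\mathbb R_+\to\mathbb R_+$ is continuous. Polar coordinates show that $\xi$ has the law of $\mathfrak m+\mathcal RL\zeta$, see [13]. Here $\zeta$ has the uniform law $\mu_\zeta$ on the unit sphere $\mathbb S^{m-1}$, and $\mathcal R>0$ is independent of $\zeta$ with density

$$
f_{\mathcal R}(r)=\frac{2\pi^{m/2}}{\Gamma(m/2)}\,r^{m-1}\theta(r^2),\qquad r>0.
$$

Let $F_{\mathcal R}$ be the distribution function of $\mathcal R$. By independence,

$$
\varphi(x)=\int_{\mathbb S^{m-1}}e(x,v)\,d\mu_\zeta(v),\qquad e(x,v):=\mathbb P\Big[\mathfrak m+\mathcal RLv\in\bigcup_{j=1}^{\ell}M_j(x)\Big]. \tag{2}
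$$

The decisions considered in [2] are those of the open set

$$
U=\{x\in\mathbb R^n: c_i(x)\ne0,\ i=1,\dots,p\},\qquad c_i(x):=b_i(x)-a_i(x)^{\mathsf T}\mathfrak m. \tag{3}
$$

### 2.2 The growth condition

The first order polynomial growth condition of [2, Definition 2.2] is

$$
\lim_{r\to\infty}r^2f_{\mathcal R}(r)=0. \tag{4}
$$

Put $T=1/\mathcal R$ and $H(t)=\mathbb P[T\le t]$, with $H(-\infty)=0$ and $H(+\infty)=1$.

**Lemma 2.1** *Under (4), the function $H$ is continuously differentiable on all of $\mathbb R$, with derivative*

$$
h(t)=\begin{cases}t^{-2}f_{\mathcal R}(1/t)&\text{if }t>0,\\ 0&\text{if }t\le0.\end{cases} \tag{5}
$$

*Proof* The substitution $t=1/r$ shows that $h$ is a density of $T$. It is continuous at every $t\neq0$ because $\theta$ is continuous. Its continuity at $0$ is condition (4). □

### 2.3 Rules of sub-differential calculus

We use the following facts from [14]. Let $f,g$ be real-valued and locally Lipschitzian on an open subset of $\mathbb R^n$.

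- **(C1)** The set $\partial^{\mathrm C}f(x)$ is nonempty. Moreover $\partial^{\mathrm C}(f-g)(x)\subseteq\partial^{\mathrm C}f(x)-\partial^{\mathrm C}g(x)$ and $\partial^{\mathrm C}\max\{f,0\}(x)\subseteq\operatorname{Co}(\{0\}\cup\partial^{\mathrm C}f(x))$ (Propositions 2.1.2, 2.3.1, 2.3.3 and 2.3.12).
- **(C2)** If $G$ is a real function that is continuously differentiable near $f(x)$, then $\partial^{\mathrm C}(G\circ f)(x)=G'(f(x))\,\partial^{\mathrm C}f(x)$ (Theorem 2.3.9(ii)).
- **(C3)** The function $f$ is continuously differentiable on an open set if and only if $\partial^{\mathrm C}f$ is single-valued there. In that case $\partial^{\mathrm C}f=\{\nabla f\}$ (Proposition 2.2.4 and its corollary).
- **(C4)** Let $\mu$ be a probability measure and $V\subseteq\mathbb R^n$ be open. Let $\psi(x,v)$ be bounded, measurable in $v$, and Lipschitzian in $x\in V$ with a constant independent of $v$. Then $\Psi=\int\psi(\cdot,v)\,d\mu(v)$ is Lipschitzian on $V$, and $\partial^{\mathrm C}\Psi(x)\subseteq\int\partial^{\mathrm C}_x\psi(x,v)\,d\mu(v)$ for $x\in V$ (Theorem 2.7.2).

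Only (C4) is needed for Theorem 4.1, through the following consequence.

**Lemma 2.2** *If $e$ is locally Lipschitzian on $U\times\mathbb S^{m-1}$, then $\varphi$ is locally Lipschitzian on $U$ and*

$$
\partial^{\mathrm C}\varphi(x)\subseteq\int_{\mathbb S^{m-1}}\partial^{\mathrm C}_xe(x,v)\,d\mu_\zeta(v),\qquad x\in U. \tag{6}
$$

*Proof* For a closed ball $B\subseteq U$, the set $B\times\mathbb S^{m-1}$ is compact, so $e$ is Lipschitzian on it. Apply (C4) to (2) on the interior of $B$. □

## 3 A Single Polyhedron in General Position

### 3.1 One inequality along a ray

All our assertions are local in $x$, and no $c_i$ changes sign on a ball contained in $U$. We therefore argue on such a ball, where the index sets

$$
I^+=\{i:c_i(x)>0\},\qquad I^-=\{i:c_i(x)<0\}
$$

do not depend on $x$. Define the thresholds

$$
q_i(x,v)=\frac{a_i(x)^{\mathsf T}Lv}{c_i(x)},\qquad i=1,\dots,p. \tag{7}
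$$

They are continuously differentiable on the whole of $U\times\mathbb R^m$. For $t>0$,

$$
a_i(x)^{\mathsf T}(\mathfrak m+t^{-1}Lv)\le b_i(x)
\iff a_i(x)^{\mathsf T}Lv\le t\,c_i(x)
\iff\begin{cases}t\ge q_i(x,v)&\text{if }i\in I^+,\\ t\le q_i(x,v)&\text{if }i\in I^-.\end{cases} \tag{8}
$$

This holds for any $\ell$, and a reader interested only in unions may now pass to Section 4.

### 3.2 Representing the radial probability function

Let $\ell=1$ for the rest of this section. We omit the argument $(x,v)$ where convenient. Put

$$
\alpha=\max_{i\in I^+}q_i,\qquad \beta=\min_{i\in I^-}q_i,
$$

with $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. By (8), and since $T$ has no atoms,

$$
e=\mathbb P[\alpha\le T\le\beta]=\max\{H(\beta)-H(\alpha),0\}. \tag{9}
$$

The estimate in [2] is written in terms of entry and exit radii. These are

$$
\begin{aligned}
r_1&=\frac1\beta=\max_{i\in I^-}\frac{c_i(x)}{a_i(x)^{\mathsf T}Lv}&&\text{on }\{0<\beta<\infty\},\\
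r_2&=\frac1\alpha=\min_{i\in I^+,\ a_i(x)^{\mathsf T}Lv>0}\frac{c_i(x)}{a_i(x)^{\mathsf T}Lv}&&\text{on }\{\alpha>0\}.
\end{aligned}
$$

Each is locally Lipschitzian on its open domain. For $k=1,2$, let $D_k=f_{\mathcal R}(r_k)\,\partial^{\mathrm C}_xr_k$ on the domain of $r_k$, and $D_k=\{0\}$ elsewhere. Set

$$
e_x(x,v)=\begin{cases}
D_2-D_1&\text{if }\alpha<\beta,\\
\operatorname{Co}\big(\{0\}\cup(D_2-D_1)\big)&\text{if }\alpha=\beta,\\
\{0\}&\text{if }\alpha>\beta.
\end{cases} \tag{10}
$$

**Remark 3.1** This is exactly the map $e_x$ of [2, Eq. (27)]. The table translates the pieces used there, and serves only to compare the statements.

| Piece in [2] | Description | Value of (10) |
|---|---|---|
| $A^-\cup\mathcal O^-$ | $\beta\le0$ | $\{0\}$ |
| $B^+\cup\mathcal O^+$ | $\alpha\le0<\beta$ | $-D_1$ |
| $A^{++}$ | $0<\alpha<\beta$ | $D_2-D_1$ |
| $A^{+0}$ | $0<\alpha=\beta$ | $\operatorname{Co}(\{0\}\cup(D_2-D_1))$ |
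| $A^{+-}$ | $0<\beta<\alpha$ | $\{0\}$ |

In the first row, either $\alpha>\beta$, or else $\alpha\le\beta\le0$ and $D_1=D_2=\{0\}$.

### 3.3 The sub-differential estimate

**Theorem 3.1** *Let $\ell=1$ in (1), with continuously differentiable data. Let $\xi$ be as in Section 2.1 and satisfy (4), and let $U$ be given by (3). Then $\varphi$ is locally Lipschitzian on $U$ and*

$$
\partial^{\mathrm C}\varphi(x)\subseteq\int_{\mathbb S^{m-1}}e_x(x,v)\,d\mu_\zeta(v),\qquad x\in U.
$$

*Proof* By Lemma 2.1, the functions $H\circ\alpha$ and $H\circ\beta$ are locally Lipschitzian (each is constant if its index set is empty). By (9), so is $e$. In view of Lemma 2.2, it remains to show that $\partial^{\mathrm C}_xe\subseteq e_x$.

We first check that

$$
\partial^{\mathrm C}_x(H\circ\alpha)=-D_2,\qquad\partial^{\mathrm C}_x(H\circ\beta)=-D_1. \tag{11}
$$

On the open set $\{\alpha>0\}$ we have $H\circ\alpha=1-F_{\mathcal R}\circ r_2$, and (C2) gives the first identity. If $-\infty<\alpha\le0$, then (C2) gives $\partial^{\mathrm C}_x(H\circ\alpha)=h(\alpha)\,\partial^{\mathrm C}_x\alpha=\{0\}$. If $\alpha$ is infinite, then $H\circ\alpha$ is constant. The second identity follows in the same way, with $\beta$ and $r_1$.

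By (C1) and (11), $\partial^{\mathrm C}_x(H\circ\beta-H\circ\alpha)\subseteq D_2-D_1$. Since $H$ is nondecreasing, (9) shows that $e=H\circ\beta-H\circ\alpha$ near any point where $\alpha<\beta$, and that $e=0$ near any point where $\alpha>\beta$. Where $\alpha=\beta$, apply the rule for maxima in (C1) to (9). These are the three cases of (10). □

## 4 Finite Unions of Polyhedra

Now let $\ell$ be arbitrary. By (8),

$$
e(x,v)=\mathbb P[T\in S(x,v)],\qquad
S(x,v):=\bigcup_{j=1}^{\ell}\left\{t\in\mathbb R:\ \begin{aligned}&t\ge q_i(x,v)\ \text{ for all }i\in I_j\cap I^+,\\ &t\le q_i(x,v)\ \text{ for all }i\in I_j\cap I^-\end{aligned}\right\}. \tag{12}
$$

**Theorem 4.1** *Let $\varphi$ be given by (1), with continuously differentiable data. Let $\xi$ be as in Section 2.1 and satisfy (4), and let $U$ be given by (3). Then $e$ is locally Lipschitzian on $U\times\mathbb S^{m-1}$, the function $\varphi$ is locally Lipschitzian on $U$, and*

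$$
\partial^{\mathrm C}\varphi(x)\subseteq\int_{\mathbb S^{m-1}}\partial^{\mathrm C}_xe(x,v)\,d\mu_\zeta(v),\qquad x\in U.
$$

*Proof* Let $x,x'$ lie in a ball contained in $U$, and let $v,v'\in\mathbb S^{m-1}$. Suppose that $t$ belongs to exactly one of the sets $S(x,v)$ and $S(x',v')$. Then one of the $p$ inequalities in (12) holds at one of the two points and fails at the other. So for some $i$, the number $t$ lies in the closed interval with endpoints $q_i(x,v)$ and $q_i(x',v')$. Since $T$ has no atoms, the union bound yields

$$
|e(x,v)-e(x',v')|\le\sum_{i=1}^p\big|H(q_i(x,v))-H(q_i(x',v'))\big|. \tag{13}
$$

By Lemma 2.1, each $H\circ q_i$ is continuously differentiable on $U\times\mathbb R^m$. Hence $e$ is locally Lipschitzian, and Lemma 2.2 gives the remaining assertions. □

**Remark 4.1** The proof only needs $H$ to be locally Lipschitzian. By (5), Theorem 4.1 therefore remains true when (4) is weakened to

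$$
\limsup_{r\to\infty}r^2f_{\mathcal R}(r)<\infty.
$$

This weaker condition is also necessary for the assertion on $e$ to hold for all data. Indeed, take $n=p=\ell=1$, a unit vector $u$, and the data $a_1(x)=x\,L^{-\mathsf T}u$ and $b_1(x)=1+a_1(x)^{\mathsf T}\mathfrak m$. Then $U=\mathbb R$ and $e(x,u)=1-H(x)$, which is Lipschitzian near $0$ only if $h$ is bounded near $0$.

Representation (12) also gives the criterion for smoothness in [2], together with a formula for the gradient. When the numbers $q_i(x,v)$ are pairwise distinct, let

$$
\varepsilon_i(x,v)=\mathbf 1_{S(x,v)}\big(q_i(x,v)-\big)-\mathbf 1_{S(x,v)}\big(q_i(x,v)+\big)\in\{-1,0,1\}
$$

be the left limit minus the right limit of the indicator function of $S(x,v)$ at $q_i(x,v)$.

**Theorem 4.2** *Under the assumptions of Theorem 4.1, let $\bar x\in U$ satisfy*

$$
c_i(\bar x)\,a_k(\bar x)\ne c_k(\bar x)\,a_i(\bar x)\qquad\text{for all }i\ne k. \tag{14}
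$$

*Then $\varphi$ is continuously differentiable on a neighbourhood $V$ of $\bar x$. For every $x\in V$, the set $\partial^{\mathrm C}_xe(x,v)$ is a singleton for $\mu_\zeta$-almost all $v$, inclusion (6) is an equality, and*

$$
\nabla\varphi(x)=\int_{\mathbb S^{m-1}}\sum_{i=1}^p\varepsilon_i(x,v)\,h(q_i(x,v))\,\nabla_xq_i(x,v)\,d\mu_\zeta(v). \tag{15}
$$

*Proof* Since $L$ is invertible, (14) says that the linear forms $q_i(\bar x,\cdot)$ are pairwise distinct. By continuity, the same holds at every point of an open ball $V\subseteq U$ around $\bar x$. Fix $x\in V$. The numbers $q_i(x,v)$ are pairwise distinct for all $v$ outside finitely many hyperplanes through the origin, hence for $\mu_\zeta$-almost all $v$.

Fix such a $v$. The thresholds cut $\mathbb R$ into $p+1$ open intervals. Each interval is contained in $S(x,v)$ or disjoint from it, and which alternative occurs depends only on the order of the thresholds. This order is unchanged when $x$ is replaced by a nearby point $y$. Adding the probabilities of the intervals contained in $S(y,v)$, we find

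$$
e(y,v)=\kappa+\sum_{i=1}^p\varepsilon_i(x,v)\,H(q_i(y,v))\qquad\text{for all $y$ near $x$},
$$

where $\kappa=1$ if the rightmost interval is contained in $S(x,v)$ and $\kappa=0$ otherwise. By Lemma 2.1 and (C3), the only element of $\partial^{\mathrm C}_xe(x,v)$ is the integrand of (15).

The right-hand side of (6) thus has at most one element, while the left-hand side is nonempty. So both consist of the integral in (15). As this holds at every $x\in V$, (C3) completes the proof. □

**Remark 4.2** For a sampled direction $v$ with distinct thresholds, the signs $\varepsilon_i$ are found by forming the at most $\ell$ nonempty intervals in (12), sorting them and merging those that overlap. Finite right endpoints of the merged intervals receive the sign $+1$, finite left endpoints $-1$, and all other thresholds $0$. Once the $q_i$ are known, this takes $O(p+\ell\log\ell)$ operations.

## 5 Concluding Remarks

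We have proved Theorems 3.1, 4.1 and 4.2 of [2] under their original assumptions. The singularities treated in that paper come from dividing by $a_i(x)^{\mathsf T}Lv$, which may vanish. The reciprocal radius divides instead by $c_i(x)$, which is nonzero by hypothesis. After this change, the theorem for unions reduces to the single estimate (13).
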